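# A GRAMMATICAL INFERENCE FOR UNAMBIGUOUS HALF-LINEAR LANGUAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drášil's construction recovers a language from its fragments exactly when the language is C-finite for a complete set of contexts C, which must be supplied in advance. We treat a strictly larger class and need no set of contexts. A context-free grammar is called half-linear if each group of mutually recursive nonterminals is linear and its recursive rules have only terminals on one fixed side of the recursive symbol. Our grammars HG(L, i) stabilize if and only if L has an unambiguous half-linear grammar. In that case they do so from an index computable from the size of such a grammar. The proof shows that multiplicity equivalence of cycle-free half-linear grammars is decidable. It gives no explicit estimate of the index.

**Key words.** Grammatical inference, fragment, linear grammar, unambiguous grammar, equivalence problem, skew field.

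**MS Classification.** 68 Q 32, 68 Q 45, 16 K 40.

## 1. INTRODUCTION

Drášil [5] builds a linear grammar FG(L, C, i) from the ith fragment of a language L and a finite set of contexts C. By his Theorem 4.10, these grammars stabilize precisely if L is C-finite and C is complete with respect to L. Later work covers even linear languages [20], deterministic linear languages [9], and a Myhill–Nerode characterization of deterministic two-head automata [15].

Stabilization alone can be obtained for much larger classes by Gold's enumeration [7]. The difficulty is to say how long a fragment is sufficient, since a computable bound decides equivalence. That problem is solved for an unambiguous grammar against a regular one [17], for deterministic grammars [18], and, with multiplicities, for multitape automata [8] and bounded languages [2]. It is open for unambiguous grammars in general [14]. We know of no published solution even for unambiguous linear grammars.

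We obtain a computable bound for unambiguous half-linear grammars (Theorem 6.6). Their languages include those of [5] for all C at once, and those of all unambiguous linear and ultralinear [6] grammars. They also include languages that need unboundedly many turns of a pushdown store. The construction itself is Gold's, and we claim no efficiency for it. The new results are the bound and the decision procedure behind it (Theorem 6.5).

We evaluate grammars at matrices and show that every true identity has a finite derivation. The use of skew fields follows [8], and the calculus of block triangular matrices follows [10]. Lemma 4.4 is a relative version of [13, Theorem 3.1], combined with Cohn's hollow matrices [4]. Lemma 5.3 is a relative of Bergman's centralizer theorem [3]. The determinant argument in 6.3 is of the kind used in [11]. The overall plan is modelled on the Kolchin–Ostrowski theorem [12].

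## 2. PRELIMINARY DEFINITIONS AND NOTATION

Let V be an alphabet, λ the empty word and L ⊆ V\*. The *fragment* iL consists of the words of L of length at most i. The *derivative* of L by a context (u, v) is {t; utv ∈ L}. For a finite set C of contexts different from (λ, λ), consider the languages obtained from L by repeatedly taking derivatives by members of C, including L itself. If there are finitely many, L is *C-finite*. If there is m such that each of their words longer than m has the form urv with (u, v) ∈ C, then C is *complete* with respect to L.

All grammars are context-free and cycle-free, that is, A →⁺ A never holds. An unambiguous grammar without useless symbols always has this property. We write G(w) for the number of derivation trees of w. The *size* of G is the number of symbols in its rules.

A *component* is a class of mutually reachable nonterminals. A rule is *recursive* if its right side contains a symbol from the component of its left side. A grammar is *half-linear* if, for each component K, either all its recursive rules have the form A → αBv or all have the form A → vBα. Here B ∈ K, v ∈ V\*, and α is a string of terminals and of nonterminals outside K. Linear and ultralinear grammars are half-linear. The usual constructions for union, concatenation and star preserve half-linearity.

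A *field* means a skew field containing ℂ in its centre. A row is *independent* over a field D if its entries are right linearly independent over D. A column is independent if its entries are left linearly independent. The variable t is central. We use the following known facts.

**(F1)** (Amitsur, see [16].) The central quotient ring of the algebra of at least two generic d × d matrices is a division algebra. Extending its centre to the rational functions of the entries gives the full matrix algebra. No nonzero noncommutative polynomial vanishes on matrices of all sizes.

**(F2)** (Small and Warfield [19], see also [16].) A finitely generated prime ℂ-algebra of at most linear growth is a finite module over its centre. The centre is a finitely generated domain of dimension at most one. All but finitely many fibres over its maximal ideals are full matrix algebras. If the algebra is a domain, it is commutative by Tsen's theorem.

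A finitely generated algebra of matrices over a commutative field of transcendence degree one has at most linear growth. To see this, pass to matrices over ℂ(t) and clear denominators.

## 3. CONSTRUCTION OF HG-GRAMMARS

List the half-linear grammars over V effectively by nondecreasing size, up to renaming nonterminals. A grammar G *fits* iL if, for all |w| ≤ i, we have G(w) = 1 when w ∈ L and G(w) = 0 otherwise. Let HG(L, i) be the first grammar that fits iL.

**3.1. Example.** The grammar s → aas | λ fits 3L = {λ, a²}. The grammar s → aas | saa | λ does not, because a² has two trees.

**3.2. Theorem.** *The grammar HG(L, i) is computable from i and iL, and its language has the ith fragment iL.*

Proof. Fitting is decidable, and the grammar listing the words of iL fits. □

**3.3. Lemma.** *If L is C-finite and C is complete with respect to L, then L has an unambiguous linear grammar.*

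Proof. Let m ≥ 1 bound the constant of completeness and the lengths of the contexts in C. For each of the finitely many derivatives Q and all words α, β of length m, take a nonterminal (Q, α, β), intended to generate Q ∩ αV\*β.

Choose one (u, v) ∈ C with u a prefix of α and v a suffix of β. If there is none, the intended set is empty. Otherwise let Q′ be the derivative of Q by (u, v). Take terminal rules for the intended words shorter than 2m + |uv|. Add the rules (Q, α, β) → u(Q′, α′, β′)v whenever α is a prefix of uα′ and β is a suffix of β′v.

By induction on length, exactly the intended words are generated, each once. The starting symbol produces the words of L shorter than 2m and the symbols (L, α, β). □

## 4. MATRIX FUNCTIONS, LIFTINGS

We may assume that V has at least two letters. A *point of level d* is a family ρ = (ρ_a), a ∈ V, of complex d × d matrices.

Letters and complex numbers are *terms*, and so are sums and products of terms. So are the unknowns of any square system

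JX = p, where (JX)_i = Σ_{j,l} u_{ijl} X_j v_{ijl},

whose coefficients and right sides are terms. Such an unknown is *defined* at ρ if those terms are defined and J(ρ) is invertible. Its value is then given by the unique solution. A term or system is *admissible* if it is defined at some point.

By induction, at each level a term is a rational function on a Zariski open set, and it commutes with conjugation. At a block upper triangular point, it is defined if and only if it is defined at the diagonal blocks and its systems are invertible on the rectangular matrices belonging to each pair of blocks. Its value is then block upper triangular. In particular, a term defined at ρ is defined at each multiple ρ ⊕ … ⊕ ρ.

A *general* point has sufficiently divisible level and lies in a suitable nonempty Zariski open set. Both requirements may depend on the finitely many objects already chosen.

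Identify admissible terms that agree wherever both are defined. By continuity and passage to multiples, agreement at general points suffices. The resulting ring 𝔽 is a field. Indeed, by (F1), all values lie in the division algebra of generic matrices, so a nonzero term is invertible at some point. A matrix of rank r over 𝔽 has rank rd at a general point of level d. Let D₀ be the subfield generated by the letters.

The *formal algebra* 𝔸 consists of the admissible terms modulo the consequences of:

- the axioms of a ℂ-algebra;
- the equations JX = p that define the unknowns;
- the rule "JY = 0 implies Y = 0" for admissible systems.

Evaluation is a homomorphism 𝔸 → 𝔽. A square matrix over 𝔸 with invertible value is invertible: the second item gives a right inverse, and the third makes it two-sided.

A *lifting* of a subfield D ⊆ 𝔽 is a ℂ-algebra homomorphism D → 𝔸 that is a section of evaluation. We use it to regard D as a subring of 𝔸. Equations concern values unless we say that they hold in 𝔸.

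For f, g ∈ 𝔽, let f ⊗ g assign to a pair of points (ρ, σ) the operator y ↦ f(ρ)y g(σ) on rectangular matrices. Let R(D) be the ring of entries of inverses of those square matrices over D ⊗ D^op that are invertible at some pair. These functions are identified in the same way as terms.

For T ∈ R(D) and a fixed general σ of level d′, the function T(·, σ) is a d′ × d′ matrix over D. On a line γ(t) through σ it is a matrix over D(t). The same holds with the arguments interchanged.

A *form* over D is an expression ω[y] = Σ_a ω_a(y_a) with ω_a ∈ R(D). Forms make up a D-bimodule Φ(D), in which left factors are evaluated at ρ and right factors at σ. Given a matrix of forms, fix σ, a letter, and one position in the resulting d′ × d′ matrices. We obtain a matrix over D of the original shape, called a *section*. Sections of matrices over R(D), and sections on lines, are defined likewise.

Writing block matrices by rows, we define a derivation ∂: 𝔽 → Φ(𝔽) by

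f(ρ, y; 0, σ) = (f(ρ), ∂f[y]; 0, f(σ)).

For the series of a language and σ = 0, the coefficient of y_a is its derivative by (λ, a). Conjugation of ρ ⊕ σ gives

(1) ∂f[ρW − Wσ] = f(ρ)W − Wf(σ).

A subfield D is *good* if it contains D₀, satisfies ∂D ⊆ Φ(D), and carries a lifting that fixes the letters. A *good extension* must extend the lifting. Adjoining the solution of an admissible system over D preserves the condition on ∂, as differentiation of the system shows. We put Ω = D(∂D)D.

**4.1. Lemma.** *Let the row u and the column v over 𝔽 be independent over D. If Σ (u_i ⊗ v_j)T_{ij} = 0 with T_{ij} ∈ R(D), then all T_{ij} = 0. Thus 𝔽 ⊗_D Φ(D) ⊗_D 𝔽 embeds in Φ(𝔽), and 𝔽 ⊗ 𝔽^op embeds in R(𝔽).*

Proof. Fixing a general second argument and using the independence of u gives Σ_j (1 ⊗ v_j)T_{ij} = 0 for each i. Now fix a general first argument and use v. The last assertion is the case D = ℂ. □

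A square matrix H over D is *moving* if H − μ is invertible for every μ ∈ ℂ. At sufficiently divisible levels, H(ρ) then has no constant eigenvalue. Indeed, the finite set of constant eigenvalues decreases on passing to multiples of a level, and each of its members eventually disappears.

A matrix A over D(t) is *tame* if qA is polynomial for some nonzero q ∈ ℂ[t].

**4.2. Lemma.** *If A is not tame, then for some nonzero q ∈ ℂ[t] we have*

qA = polynomial + c(t − H)⁻¹b,

*where b, c, H are matrices over D and H is moving of size m ≥ 1. Moreover, the columns of the H^j b span D^m, and the rows of the cH^j span the row space.*

Proof. A common left denominator gives a linear recurrence for the expansion of A at infinity. So the coefficients of t^(−j−1) have the form cH^j b. Only finitely many matrices H − μ are singular. By Fitting's lemma, there is q such that H is moving on the image of q(H). Multiplication by q replaces b by q(H)b. Restrict to the span of the new columns H^j b, and factor out the common kernel of the cH^j. The remaining space is nonzero because A is not tame. □

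An irreducible factor of the reduced denominator of a function of two arguments is *mixed* if it involves both. A function T ∈ R(𝔽) is *split* if it has no mixed factor at sufficiently divisible levels. Split functions form a ring containing 𝔽 ⊗ 𝔽^op.

A function is regular wherever its presentation is defined. Hence its denominator can be restricted, without vanishing identically, to any affine subspace containing such a pair.

**4.3. Lemma.** *T is split if and only if T(·, γ(t)) is tame for every line γ through a general point. The same holds for lines in the first argument.*

Proof. Suppose that T(·, γ(t)) is not tame. The realization in 4.2 remains minimal at a general ρ. So the nonconstant eigenvalues of H(ρ) are poles, and T is not split.

Conversely, let Q be a mixed factor, and let (ρ₀, σ₀) be a general point of the hypersurface Q = 0. This hypersurface dominates both arguments, so σ₀ may be taken general. Choose γ with γ(0) = σ₀ and Q(ρ₀, γ(t)) not identically zero. Then

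(2) T(ρ, γ(t)) has a mixed factor vanishing at (ρ₀, 0).

If T(·, γ(t)) were tame, there would be no mixed factor at some multiple of the level of ρ₀. Restriction to the points ρ ⊕ … ⊕ ρ would contradict (2). □

**4.4. Lemma.** *Let D have a lifting, and let B ⊆ 𝔸 be the D-bimodule generated by 1, X₁, …, X_n. Assume:*

(Δ) *if N is a matrix over B, the row u and column v over 𝔽 are independent over D, and u(∂N)v = 0, then the entries of N belong to D in 𝔸.*

*Then the lifting extends to D(X₁, …, X_n), and its image contains B.*

Proof. Let an r × m matrix N over B have left dependent rows over 𝔽. We claim that UNW = 0 in 𝔸 for some matrices U, W over D with rank U + rank W > m.

We use induction on m. If r > m, take U = 1 and W empty. Otherwise N has nonzero left and right kernel vectors. Write them as uU₀ and W₀v, where u, v are independent and U₀, W₀ are matrices over D of full row and column rank respectively. For N′ = U₀NW₀ we have uN′ = 0 and N′v = 0, whence u(∂N′)v = 0. By (Δ) and the independence of u, we get N′ = 0 in 𝔸.

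Complete W₀ to an invertible matrix (W₁, W₀). The matrix U₀NW₁ has fewer columns and is annihilated by u. Induction gives U₁, W₂ for it, and we take U = U₁U₀ and W = (W₁W₂, W₀). This proves the claim.

After changes of basis, a singular square matrix over B therefore has the form

(P, 0; Q, S) = (P, 0; 0, 1)(1, 0; Q, S),

which factors in 𝔸 through a smaller size.

Consider the elements αN⁻¹β of 𝔸, with α, β complex vectors and N an invertible matrix over B. By the usual block constructions [4, Chapter 7], they form a ring that contains B and the inverses of its elements of nonzero value.

If αN⁻¹β has value zero, the bordered matrix (N, β; α, 0) is singular. So it equals (P₁; P₂)(Q₁, Q₂) in 𝔸 with P₁, Q₁ square. These are invertible because P₁Q₁ = N. Thus αN⁻¹β = P₂Q₂ = 0 in 𝔸. Evaluation therefore maps our ring isomorphically onto D(X₁, …, X_n). □

By 4.1, the letters satisfy (Δ) over ℂ. Moreover, the components of ∂f belong to D₀ ⊗ D₀^op for f ∈ D₀. Hence **D₀ is good**.

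## 5. CONNECTIONS, SYLVESTER EQUATIONS

In this section D is good. A *connection* is a square matrix T of forms over D, acting on columns by ∇g = ∂g + Tg. A *morphism* from T′ to T is a matrix φ over D with ∂φ + Tφ − φT′ = 0.

A subspace U is *horizontal* if f∇g = 0 for all g ∈ U and all rows f annihilating U. Equivalently, T is block triangular in an adapted basis. Kernels and images of morphisms are horizontal. So connections form an abelian category in which every object has finite length.

For moving H, the spectra of H(ρ) and H(σ) are disjoint at general pairs. Hence there is a unique connection T_H with

HT_H − T_H H = ∂H.

This equation says that H is an endomorphism of T_H. By (1),

(3) T_H[ρW − Wσ] = diag(W, …, W).

Let 𝒞 be the class of subquotients of the connections T_H. It is closed under direct sums, and therefore under pull-backs and push-outs.

**5.1. Lemma.** *Let H be moving, and let Y be an 𝔽-space of rows with YH ⊆ Y. If a column g over 𝔽 satisfies Yg = 0, then Y(∂g + T_H g) = 0.*

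Proof. Let Y also denote a basis matrix, and let the columns of Z be a basis of its kernel. Write YH = PY and HZ = ZQ. Differentiate the second equation and multiply by Y. For Ψ = Y(∂Z + T_H Z) we obtain PΨ − ΨQ = 0. The spectra of P(ρ) and Q(σ) are disjoint at general pairs, so Ψ = 0. Now write g = Zg′. □

**5.2. Lemma.** *Let T ∈ 𝒞. If a row F and a column G over D satisfy FTG ∈ Ω, then some horizontal subspace contains G and is annihilated by F.*

Proof. Up to a change of basis, T is a diagonal block of a block triangular T_H. Pad F and G with zeros. A suitable subspace for T_H induces one in the subquotient, so we may assume T = T_H.

Write ω = F∇G = Σ r(∂r′)r″. By (1), (3) and 4.1,

Σ (rr′ ⊗ r″ − r ⊗ r′r″) = FG ⊗ 1.

Applying f ⊗ g ↦ f∂g gives ω = 0.

Let U be the span of the sections of ∇G. Its annihilator consists of the rows f with f∇G = 0, and so contains F. By (1) and (3), these rows annihilate G, so G ∈ U.

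It remains to prove that U is horizontal. Let f∇G = 0. At a triangular point with two blocks, the spectral projection of H belonging to the first block is P = (1, T[y]; 0, 0). Thus fPG vanishes at that point.

Now take a triangular point with general diagonal blocks π, ρ, σ and superdiagonal blocks y′, y. Let P₁, P₂, P₃ be the spectral projections of H. Grouping the blocks in two ways gives fP₁G = f(P₁ + P₂)G = 0, so fP₂G = 0. Since P₂ is the product of its middle block column and middle block row,

P₂ = (−T(π, ρ)[y′]; 1; 0)(0, 1, T(ρ, σ)[y]).

The upper right block of fP₂G is therefore

(∂f − fT)(π, ρ)[y′] · ∇G(ρ, σ)[y] = 0.

Hence (∂f − fT)g = 0 for g ∈ U. Since fg = 0, this says f∇g = 0. □

**5.3. Lemma.** *The endomorphisms of a simple connection θ ∈ 𝒞 form a commutative field E of transcendence degree one over ℂ.*

Proof. E is a division ring. Some power θ^r is an isotypic component of a socle layer of some T_H. On it, H induces a moving matrix with blocks in E. So E ≠ ℂ. Every h ∈ E ∖ ℂ is moving, and θ = T_h.

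Let E₀ ⊆ E be a finitely generated subalgebra containing such an h. By (3), θ(ρ, σ)[ρ − σ] is the identity. So θ is singular at a general diagonal pair (ρ, ρ), and some mixed factor vanishes there.

The generators of E₀ are defined at ρ ⊕ ρ. They are therefore defined at ρ₀ ⊕ σ₀ for a general zero (ρ₀, σ₀) of that factor. Choose a line γ for which (2) holds for θ.

Suppose that a nonzero e ∈ E₀ vanishes on γ. Since e is invertible and ∂e = eθ − θe, at a multiple of our level we have

θ(ρ, γ(t)) = e(ρ)⁻¹ ∂e(ρ, γ(t)).

Here ∂e is regular at (ρ₀ ⊕ … ⊕ ρ₀, σ₀), so no mixed factor vanishes at that pair. Restriction to multiples contradicts (2).

Thus E₀ embeds in matrices over ℂ(t). It is a domain of linear growth, and (F2) applies. □

**5.4. Lemma.** *The solution z of an admissible matrix equation hz − zh′ = p over D has its entries in a good extension of D.*

Proof. We use induction on the sizes. If h or h′ has a proper nonzero invariant subspace, the equation breaks into two smaller admissible equations, which we solve successively. Otherwise, if one of them is not moving, it is a complex scalar, and z is a matrix over D. So let both be irreducible and moving.

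Isotypic components of the socle of T_h are h-invariant. After changes of basis, therefore, T_h = θ^r and T_{h′} = θ′^{r′}, with θ, θ′ simple. Let E, E′ be their endomorphism fields.

Our equation is now a square system for the blocks of z over the commutative ring E ⊗ E′. Its determinant δ acts invertibly at general points. By Cramer's rule, δ sends each block of z to a matrix over D, and this holds in 𝔸.

Put ζ(x) = ∂x + θx − xθ′, applied blockwise. This map is E ⊗ E′-linear. The matrix H = (h, p; 0, h′) is moving, and conjugation by (1, z; 0, 1) shows that

T_H = (θ^r, ζ(z); 0, θ′^{r′}).

Call z′ a *combination* if z′ = P diag(z, …, z)Q, where P has blocks in E and Q has blocks in E′. By pull-back and push-out, the connection

T′ = (θ^k, ζ(z′); 0, θ′^l)

belongs to 𝒞, where k × l is the block shape of z′.

Every element of the bimodule generated in 𝔸 by 1 and the entries of z has the form c + fz′g, with c ∈ D and f, g over D. By absorbing coefficients into z′, we may take the blocks of the row f right independent over E. Likewise we take the blocks of the column g left independent over E′. Let Ω₁ be the bimodule generated by Ω and the entries of θ and θ′. We claim:

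(4) if fζ(z′)g ∈ Ω₁, then fz′g belongs to D in 𝔸.

Elements of E commute with θ modulo Ω, and similarly for E′. So, after enlarging the independent families f, g and padding z′ with zeros, there are f′, g′ with

fθ^k g′ + fζ(z′)g + f′θ′^l g ∈ Ω.

Apply 5.2 to T′, F = (f, f′) and G = (g′; g), obtaining U. Its intersection with θ^k is zero, since otherwise f would annihilate a nonzero morphism θ → θ^k. Its projection onto θ′^l is surjective, since otherwise a nonzero morphism θ′^l → θ′ would annihilate g. Thus U is the graph of a matrix x over D, and horizontality says ζ(z′ + x) = 0.

Let φ be a block of z′ + x. Then δφ is a matrix over D in 𝔸, and it is a morphism θ′ → θ. These morphisms form an E-space of dimension at most one, on which δ acts linearly and injectively. Hence δφ = δφ₀ in 𝔸 for some morphism φ₀. The cancellation rule gives φ = φ₀ in 𝔸, which proves (4).

Finally, ∂(c + fz′g) ≡ fζ(z′)g modulo 𝔽Ω₁𝔽. If u(∂N)v = 0 with u, v independent, then 4.1 shows that every entry of N satisfies the hypothesis of (4). So (Δ) holds, and 4.4 finishes the proof. □

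## 6. ONE-SIDED SYSTEMS, CONVERGENCE OF HG-GRAMMARS

In 6.1–6.4, D is good and X is the solution of an admissible system

(5) X = Σ_a M_a X a + p,

where the M_a are n × n matrices over D and p is a column over D. Put J = 1 − Σ M_a ⊗ a, and let 𝒜 be the unital ℂ-algebra generated by the M_a.

**In 6.1–6.3 we assume that 𝒜 is irreducible**, meaning that D^n has no proper nonzero invariant subspace. Then ID^n = D^n for every nonzero ideal I. So 𝒜 is prime, and its nonzero central elements are invertible over D.

**6.1. Lemma.** *If 𝒜 has at most linear growth, then X has its entries in a good extension of D.*

Proof. First let 𝒜 have a finite basis A₁, …, A_s over ℂ. The matrix Z = (A₁X, …, A_sX) satisfies ZK = P, where P is over D and K = 1 − Σ κ_a a with complex matrices κ_a. As K is invertible at the zero point, X ∈ D^n.

Otherwise, by (F2), the centre of 𝒜 is the coordinate ring of an irreducible affine curve. Fix a general ρ. Call a point of the curve *bad* if 1 − Σ M_a ⊗ ρ_aᵀ is not invertible in its fibre tensored with the matrices of that level.

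Let χ₁, …, χ_r be the central characters of the composition factors of the representation M(ρ). Nonzero central elements are invertible at general points, so we may assume that the fibres over the χ_j are full matrix algebras. Since J(ρ) is invertible, no χ_j is bad. The bad points form a proper closed set, which is finite.

A general linear combination t of generators of the centre makes 𝒜 finite over ℂ[t] and separates the χ_j from the bad points. Being torsion-free, 𝒜 has a basis A₁, …, A_s over ℂ[t]. Define Z as before. Then

Σ_ν t^ν Z K_ν = P, where K(τ) = Σ_ν τ^ν K_ν = 1 − Σ_a κ_a(τ)a.

Here P is over D, and κ_a(t) is the matrix of right multiplication by M_a. The value of K(τ) at ρ is invertible unless τ is the value of t at a bad point.

Choose τ₀ different from these values and from the t(χ_j). Put h = (t − τ₀)⁻¹, and take e ≥ max(1, deg K). Multiplication by h^e gives Σ h^j Z K′_j = P′, where Σ x^j K′_j = x^e K(τ₀ + 1/x). The leading coefficient K(τ₀) is invertible.

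Hence z = (Z, hZ, …, h^(e−1)Z) satisfies hz − zh′ = P″, with h′ a companion matrix over D. The eigenvalues of h(ρ) are the numbers 1/(t(χ_j) − τ₀). None of them is an eigenvalue of h′(ρ), since K(t(χ_j)) is invertible at ρ. So this equation is admissible, and 5.4 applies. The column X is a ℂ[t]-combination of the columns of Z. □

Let X⁺ be the column X with the entry 1 appended.

**6.2. Lemma.** *Suppose X ∉ D^n.*

*(i) X⁺ is independent over D.*

*(ii) Suppose uAX⁺ = 0, where u is an independent row over 𝔽 and A is a matrix over D(t) that is not tame. Then 𝒜 has at most linear growth.*

Proof. Differentiation of (5) shows that each section of ∂X has the form

(6) ΓX + (a column over D),

where Γ is the corresponding section of J⁻¹M_a. The same holds on lines, with D(t) in place of D.

We need one observation. Let ℋ be a finite-dimensional space of matrices over D with n columns, over a field acting by left multiplication. *If ℋΓ ⊆ ℋ for all sections Γ at one point σ, then ℋM_a ⊆ ℋ.* Indeed, J⁻¹ = 1 + Σ (J⁻¹M_a)(1 ⊗ a), so J(·, σ)⁻¹ preserves ℋ^(d′), where d′ is the level of σ. It acts injectively, hence bijectively. Therefore J(·, σ) preserves ℋ^(d′), and so does M_a = J · J⁻¹M_a.

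(i) By (6), the observation applies to the space of rows τ over D with τX ∈ D. This space is proper, so it is zero by irreducibility.

(ii) Take b, c, H from 4.2, let ∇ belong to T_H, and let Y be the 𝔽-span of the rows ucH^j. Then YbX⁺ = 0. No nonzero column over D is annihilated by Y, because u is independent and the rows of the cH^j span.

Let 𝒩 be the set of m × (n + 1) matrices e over D with YeX⁺ = 0. Write e′ for the first n columns of e. We have b ∈ 𝒩. Also b′ ≠ 0, since otherwise Y would annihilate the nonzero last column of b.

We first show that the rows of all ∇e, e ∈ 𝒩, span a finite-dimensional left D-space. Choose e₁, …, e_s ∈ 𝒩 such that Σ Ye_j contains every Ye. If ye = Σ y_j e_j with y, y_j ∈ Y, then 5.1 gives

0 = y∇(eX⁺) − Σ y_j∇(e_jX⁺) = (y∇e − Σ y_j∇e_j)X⁺.

Expand y = Σ w_ν f_ν and y_j = Σ w_ν f_{jν}, with the w_ν right independent over D and the rows f_ν, f_{jν} over D. By (i) and 4.1, f_ν∇e = Σ_j f_{jν}∇e_j. As y ranges over Y, the rows f_ν span the row space. So the rows of the ∇e_j span the space in question.

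Make T_H block upper triangular with simple diagonal blocks. Consider the lowest block row in which some e′ is nonzero. Let θ be its diagonal block, E the endomorphism field of θ, and ē this block row of e′. The same block row of ∇e′ is ∂ē + θē.

If ē₁, …, ē_k are independent over E, then the rows of the ∂ē_j + θē_j are left independent over D. Otherwise 5.2, applied to θ^k and to each column, would put all columns of (ē₁; …; ē_k) in a proper horizontal subspace. That subspace is annihilated by a nonzero morphism θ^k → θ, contrary to independence.

Consequently the E-span ℋ of all ē is nonzero and finite-dimensional. Taking sections of Y∇(eX⁺) = 0 and using (6), we see that e′Γ again forms the first n columns of a member of 𝒩. Apply this to a finite spanning family of ℋ and one general σ. By the observation, ℋM_a ⊆ ℋ.

By irreducibility, the rows of the members of ℋ span the whole row space. So 𝒜 acts faithfully and E-linearly on ℋ. By 5.3, it has at most linear growth. □

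**6.3. Lemma.** *Let 𝒜 be infinite-dimensional. If s is a row over D ⊗ D₀^op and sJ⁻¹ is split, then sJ⁻¹ is a row over D ⊗ D₀^op.*

Proof. Let 𝒮 be the set of all rows satisfying the hypothesis, and write s = Σ f_l ⊗ w_l. Evaluate sJ⁻¹ at a pair whose second member is (ρ′, y; 0, σ), with y and a general σ fixed. Apply it to (ξ, 0), and put η = J(ρ, ρ′)⁻¹ξ. The second block of the result is

Σ_l f_l(ρ) η ∂w_l(ρ′, σ)[y] + Σ_a (sJ⁻¹M_a)(ρ, σ)(ηy_a).

As a function of (ρ, ρ′), it has no mixed factor. Let y have a single nonzero column, and read off one column of the result. For every section τ of sJ⁻¹M_a we obtain

(7) Σ f_l ⊗ w′_l + τ ⊗ 1 ∈ 𝒮.

Here the w′_l belong to the complex span of the finitely many left tensor factors of the components of the ∂w_l. This span does not depend on σ.

Let 𝒯 be the D-space of rows τ with τ ⊗ 1 ∈ 𝒮. For such rows the same computation is valid at σ = 0, and gives 𝒯M_a ⊆ 𝒯.

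Suppose 𝒯 ≠ 0. Then J⁻¹ is split, so det J(ρ, σ) is a product of a function of ρ and a function of σ. It equals 1 at σ = 0, and hence is independent of ρ. Expand its logarithm in σ. Cyclically inequivalent words have linearly independent traces on large matrices. Therefore the normalized trace of every member of 𝒜 is independent of the general point ρ, and, by passage to multiples, of its level.

Hence the ideal I = {f ∈ 𝒜; tr (fg)(ρ) = 0 for all g ∈ 𝒜} is independent of ρ. It has finite codimension, so it is nonzero. Its image at ρ is a nilpotent algebra. But ID^n = D^n, so finitely many members of I have values whose images span the whole space at a general ρ. This contradiction proves 𝒯 = 0.

It now follows from (7) that all sections of sJ⁻¹M_a lie in one finite-dimensional complex space, with a basis τ₁, …, τ_r. Thus

(sJ⁻¹M_a)(ρ, σ) = Σ τ_ν(ρ) ⊗ φ_ν(σ).

Fix a general ρ at which the τ_ν(ρ) are linearly independent. Then (sJ⁻¹M_a)(ρ, ·) is a matrix over D₀, and so φ_ν ∈ D₀. Finally, sJ⁻¹ = s + Σ (sJ⁻¹M_a)(1 ⊗ a). □

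**6.4. Lemma.** *The solution of every admissible system (5) has its entries in a good extension of D. The same holds for the mirror image of (5).*

Proof. We use induction on n. If 𝒜 is reducible, the system breaks into two smaller admissible systems, which we solve successively. So let 𝒜 be irreducible. We may assume that X ∉ D^n and, by 6.1, that the growth of 𝒜 is not at most linear. We verify (Δ).

Let N_{ij} = s_{ij}X + r_{ij}, where the s_{ij} are rows over D ⊗ D^op and r_{ij} ∈ D. Suppose u(∂N)v = 0 with u, v independent. Put

S_i = Σ_j (1 ⊗ v_j)s_{ij}J⁻¹.

Take a section of the relation on a line through a general point. By (6) and the product rule, it has the form Σ u_i A_i X + ω = 0. Here A_i is the corresponding section of S_iM_a. The remainder ω is a right D(t)-combination of the u_i and of finitely many elements u_i fX_l with f ∈ D.

Extend u to a right D-basis u′ of the span of these elements. The relation becomes u′AX⁺ = 0, where the first n columns of A consist of the rows A_i and zero rows. By 6.2, A is tame. By 4.3, all S_iM_a are split. Hence so is S_i = Σ_j (1 ⊗ v_j)s_{ij} + Σ_a (S_iM_a)(1 ⊗ a).

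Write s_{ij} = Σ_k (1 ⊗ b_k)s_{ijk}, where the b_k ∈ D are left independent over D₀ and the s_{ijk} are rows over D ⊗ D₀^op. The products b_kv_j are left independent over D₀.

On a line in the first argument, the s_{ijk}J⁻¹ are matrices over D₀(t), while S_i is tame. Multiply by a scalar polynomial that makes S_i polynomial, and compare the negative powers of t at infinity. Independence shows that every s_{ijk}J⁻¹ is tame on the line. By 4.3 and 6.3, s_{ij} = s′_{ij}J for some row s′_{ij} over D ⊗ D^op.

Thus N_{ij} = s′_{ij}p + r_{ij} belongs to D in 𝔸, and 4.4 applies.

Transposition of matrices induces anti-automorphisms of 𝔽 and 𝔸 that fix the letters and preserve goodness. This gives the mirror statement. □

**6.5. Theorem.** *It is decidable whether two cycle-free half-linear grammars G, G′ satisfy G(w) = G′(w) for all w. In particular, equivalence of unambiguous half-linear grammars is decidable.*

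Proof. Take the disjoint union of the two grammars. Replace each nonterminal A by an unknown X_A, equated with the sum of the right sides of its rules. Proceeding from lower components to higher ones, we obtain linear systems of the kind used in Section 4.

At the zero point, each operator is the identity minus a nilpotent matrix, because the grammars are cycle-free. So X_A is an admissible term. By uniqueness, its Taylor series at zero is Σ_w G_A(w)w(ρ), where G_A counts the trees with root A. By (F1), the two multiplicity functions coincide if and only if the two starting terms are equal in 𝔽.

Consider a component with recursive rules A → αBv, and suppose that a good field D contains the values of all lower nonterminals. Introduce unknowns for X_Bv′, where v′ ranges over the nonempty prefixes of the words v. The system becomes

X = M₀X + Σ M_aXa + p

over D, with M₀ nilpotent at zero. Multiplication by (1 − M₀)⁻¹ gives an admissible system (5). The other kind of component gives its mirror image.

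Starting from D₀ and applying 6.4 repeatedly, we obtain a good field containing the values of all X_A. Their lifts satisfy the grammar equations in 𝔸. By the cancellation rule and induction over the components, these lifts are the terms X_A themselves. **Thus the starting terms are equal in 𝔽 only if they are equal in 𝔸.**

An equality in 𝔸 has a finite derivation, in which each claim of admissibility is certified by a point. Its correctness imposes finitely many polynomial equations and inequations over ℚ on the complex numbers used. By the Nullstellensatz, these numbers may be taken algebraic. So we can enumerate and check derivations.

In parallel, search for a word w with G(w) ≠ G′(w). Exactly one of the two searches succeeds. □

We can now prove the main theorem.

**6.6. Theorem.** *For every language L the following statements are equivalent:*

*(i) the grammars HG(L, i) coincide for all sufficiently large i;*

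*(ii) L is generated by an unambiguous half-linear grammar.*

*There is a computable function β, independent of L and V, with the following property. If L has an unambiguous half-linear grammar of size at most n, then for all i ≥ β(n) the grammar HG(L, i) is one and the same unambiguous half-linear grammar of least size for L.*

*Condition (ii) holds whenever L is C-finite for some C that is complete with respect to L.*

Proof. A grammar that fits arbitrarily long fragments generates each word of L once and no other word. So (i) implies (ii).

Up to renaming symbols, there are finitely many pairs of half-linear grammars of size at most n. By 6.5 we can determine which pairs have different multiplicity functions, and find a distinguishing word for each. Let β(n) be the greatest length of these words, or 1 if that is larger.

Let G be the first unambiguous grammar for L in the list of Section 3, and suppose its size is at most n. It fits every fragment, so HG(L, i) does not come after G. For i ≥ β(n), the two grammars have equal multiplicities on all words of length at most β(n), and hence on all words. So HG(L, i) is an unambiguous grammar for L, and it equals G.

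The last assertion follows from 3.3. □

**6.7. Examples.** (a) The language {aⁿbⁿ; n ≥ 1} ∪ {aⁿb²ⁿ; n ≥ 1} is unambiguous linear, but it satisfies Drášil's condition for no C. Completeness requires a context (a^p, b^q) ∈ C. For large x, the derivative by its jth power contains a^x b^y exactly if y − x = (p − q)j or y − 2x = (2p − q)j. These derivatives are distinct for distinct j.

(b) The grammar S → TSc | d, T → aTb | ab is unambiguous and half-linear. Erasing c and d maps its language onto {aⁿbⁿ; n ≥ 1}\*, which is well known not to be ultralinear. So 6.6 also goes beyond the finite-turn languages of [6].

(c) No construction has a computable bound of this kind for all linear grammars, ambiguous ones included. Otherwise two linear languages given by grammars of bounded size would be equal whenever a fragment of computable length agreed. This would decide whether a linear grammar generates V\*, which is undecidable [1].

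(d) A grammar with the rules S → TST | aSb | c, where T is as in (b), is not half-linear. Our theorems do not cover such grammars, nor those with a rule such as S → aSbS.
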